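\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{\textbf{Nonlinear Phase Resetting Determines a Mean-Field Spiking Network with an Analytic Escape Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phase shift of a brain rhythm can be measured without recording a single neuron. We ask how much it reveals about the neurons. We consider mean-field networks of renewal neurons with an exponential synapse and a linearly stable rhythm. The escape rate is analytic in the input, Lipschitz and right-differentiable in the age, positive after an absolute refractory period, and vanishes under strong inhibition. We prove that the exact asymptotic phase shifts caused by arbitrarily weak stimuli determine the synaptic strength, the synaptic time constant, and the escape rate at every age and every input measured from baseline. No genericity assumption is needed. Among exponential escape rates with a given exponent, stimuli made of eight constant steps are enough. Uniqueness also holds for excitatory-inhibitory networks with four nonzero couplings, when both populations can be stimulated. The proofs use the nonlinear phase response, and not only the infinitesimal phase-resetting curve.
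\end{abstract}

\vspace{1cm}

Since the work of Winfree \cite{Winfree}, biological oscillators have been studied by perturbing them, waiting for the transient to pass, and recording how far the rhythm has moved in time. The outcome is a single number, which depends only on the isochron reached at the end of the stimulus \cite{Guck}. The experiment needs no access to the internal variables of the oscillator, and it has been carried out on hippocampal network rhythms \cite{Akam}.

For a weak stimulus $p$, the time advance is
\[
\Phi[p]=\int Z(t)p(t)\,dt+\text{higher-order terms},
\]
where $Z$ is the infinitesimal phase-resetting curve (iPRC), usually computed from an adjoint equation \cite{Brown}. The higher-order terms describe how one part of a stimulus changes the effect of another. They are what multi-pulse experiments measure \cite{Krishnan}.

A brain rhythm is produced by many cells, and its phase response need not resemble theirs. Macroscopic iPRCs have been computed for populations of phase oscillators \cite{Kawamura,Hannay} and of quadratic integrate-and-fire neurons \cite{DEG}. Dumont, P\'erez-Cervera and Gutkin \cite{DPG} treated general renewal neurons by deriving the adjoint of the refractory density equation. They observed that the macroscopic iPRC changes with the properties of the cells, and proposed to study this link and its connection with experiments. Their method goes from the cells to the phase response. An experimenter needs the other direction: can two different networks have the same phase response?

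Earlier reconstruction results observe more than the phase, or recover less than the cells. Population models of renewal type have been fitted to time series of their activity \cite{Rene}, and coefficients of structured population equations have been identified from known functionals of the solution \cite{Lorz,Renardy}. The closest in purpose is the work of Yamaguchi and Terada \cite{YT}, who recover the parameters of coupled phase oscillators from the linear and nonlinear responses of order parameters. Test stimuli have also been used to infer the phase and amplitude response of an oscillator \cite{Cestnik}. In finite dimension, realization theory shows that a minimal analytic system is determined by its input-output map up to a change of coordinates \cite{Sussmann,HK}. Here the state is infinite-dimensional, the output is an unknown nonlinear function of it, and we want the physiological parameters themselves.

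In this letter we prove that, under the hypotheses below, the phase response determines the network. We borrow Lie brackets and unobservable directions from control theory \cite{HK}, and the idea of using nonlinear interactions as a probe from inverse problems \cite{KLU}.

The model is that of \cite{DPG}; see \cite{Gerstner,PPS} for background. A neuron of age $r$, the time since its last spike, fires at rate $S(h,r)$ when its input is $h$. In the thermodynamic limit the age distribution $q$ and the synaptic current $I_s$ obey
\begin{equation}\label{model}
\begin{gathered}
\partial_tq+\partial_rq=-S(h(t),r)q,\qquad q(t,0)=A(t)=\int_0^\infty S(h(t),r)q(t,r)\,dr,\\
\tau_s\dot I_s=-I_s+J_sA(t),\qquad h(t)=I_{ext}+I_s(t)+p(t),
\end{gathered}
\end{equation}
with $\int q\,dr=1$, $\tau_s>0$ and $J_s\neq0$. Let $\BL$ be the space of bounded Lipschitz functions on $[0,\infty)$. We measure $q$ in the dual norm and make three assumptions.
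\begin{itemize}
\item[(H1)] The map $h\mapsto S(h,\cdot)$ is real analytic from $\R$ to $\BL$ and tends to $0$ in $\BL$ as $h\to-\infty$. Each $S(h,\cdot)$ has a right derivative at every age.
\item[(H2)] There is $T_{ref}>0$ such that $S=0$ for $r\le T_{ref}$, and $S$ is bounded below by a positive constant on every set $[h_1,h_2]\times[r_0,\infty)$ with $r_0>T_{ref}$.
\item[(H3)] For $p=0$ there is a nonconstant periodic solution $x_o=(q_o,I_o)$, of minimal period $T$, which is linearly stable. This means that, on perturbations of zero mass, the linearized period map has the algebraically simple eigenvalue $1$, and the rest of its spectrum lies in a disc of radius less than $1$.
\end{itemize}
The escape rate for which the PRC is computed in \cite{DPG},
\begin{equation}\label{example}
S(h,r)=e^h\big(1-e^{-(r-T_{ref})/\tau_r}\big)\mathbf 1_{r>T_{ref}},\qquad \tau_r>0,
\end{equation}
satisfies (H1) and (H2). So does the nonseparable rate obtained on replacing $e^h$ by a logistic function of $h+\eta(r)$, with $\eta$ smooth, bounded and Lipschitz. No monotonicity is required. As in \cite{DPG}, the existence of a stable rhythm is an assumption.

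We first need the phase to be a well-defined and regular function of the state.

\begin{proposition}\label{phase}
Under (H1)--(H3) the basin of attraction of the rhythm is open. It carries a real analytic map $\Theta$, with values in $\R/T\mathbb Z$, such that the unstimulated solution starting at $x$ is asymptotic to $x_o(t+\Theta(x))$. The iPRC $Z$ is real analytic and is not identically zero.
\end{proposition}

Fix a time origin on the rhythm. If $p$ is a small step function with compact support, the solution that equals $x_o$ before the stimulus is asymptotic to $x_o(t+\Phi[p])$, with $\Phi[p]$ small. We say that two networks have the \emph{same phase response} if their periods agree and, for each bounded time interval, there is $\delta>0$ such that $\Phi[p]=\tilde\Phi[p]$ for all step functions $p$ supported in that interval with $|p|<\delta$. A tilde always refers to the second network.

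\begin{theorem}\label{main}
If two networks satisfying (H1)--(H3) have the same phase response, then
\[
\tau_s=\tilde\tau_s,\qquad J_s=\tilde J_s,\qquad
S(I_{ext}+a,r)=\tilde S(\tilde I_{ext}+a,r)\quad\text{for all }a\in\R,\ r\ge0,
\]
and $x_o=\tilde x_o$. If both escape rates have the form $e^{\beta h}s(r)$ with the same $\beta$, it is enough that the phase shifts agree for stimuli made of at most eight consecutive constant steps.
\end{theorem}

The only remaining freedom is the origin of the input scale, which does not affect \eqref{model}. In particular, phase shifts determine the refractory period, the absolute firing rate and the interspike-interval statistics, although no spike is observed. Analyticity in $h$ cannot simply be dropped, because one could then alter $S$ at inputs that weak stimuli never reach.

The mechanism is an order effect. A brief pulse recruits spikes, and these change the synaptic current on which a second pulse acts. Let $A(a)$ be the activity when the input is raised by $a$, and let $R(a)$ be the rate of phase advance caused by this firing. We show that exchanging two infinitesimal pulses of levels $a$ and $b$ changes the phase shift by an amount proportional to
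\[
\frac{J_s}{\tau_s}\big(A(a)R'(b)-A(b)R'(a)\big).
\]
The data thus contain the population activity, up to a multiple of $R'$. We remove this ambiguity for every escape rate that is not of the form $e^{\beta h}s(r)$. For the exponential form, which includes \eqref{example}, the order effect vanishes identically. The information is then carried by a short gap between the two pulses.

In both cases we eliminate the unknown map $\Theta$ and obtain identities between the states of the two networks alone. These can be continued analytically to strong stimuli, even ones that destroy the rhythm. Strong stimuli can give all neurons the same age, and the identities then become explicit.

The argument extends to the two-population circuits used to model gamma rhythms. Let each population $j\in\{e,i\}$ obey \eqref{model} with its own escape rate $S_j$, baseline input and stimulus $p_j$, and with
\[
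\tau_s\dot I_j=-I_j+J_{je}A_e+J_{ji}A_i .
\]
The signs are included in the couplings. The phase response is now a function of $(p_e,p_i)$, and (H3) refers to perturbations of zero mass in each population.

\begin{theorem}\label{EI}
Consider two excitatory-inhibitory networks satisfying (H1)--(H3), each with four nonzero couplings. If they have the same phase response, then they have the same $\tau_s$, the same couplings, the same escape rates as functions of the input measured from baseline, and the same rhythm.
\end{theorem}

To summarize, within this class of models the passage from single cells to the macroscopic phase response loses no information. The theorems concern exact mean-field data and use the response to all orders. They do not say that the iPRC alone is enough, and they give no bound on the effect of measurement noise. Finding such bounds for finite networks is a natural next step.

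\appendix
\newpage
\noindent\textbf{\huge Supplementary Information}\\

We write $I,\tau,d$ for $I_s,\tau_s,T_{ref}$, put $K=J_s/\tau_s$, and absorb $I_{ext}$ into $S$. Let $\mathcal M$ be the completion of the finite signed measures on $[0,\infty)$ in the norm dual to $\BL$. Its dual is $\BL$ \cite{HW}. Multiplication by a function in $\BL$ is bounded on $\mathcal M$, and translation is strongly continuous. A state is a pair $x=(q,I)\in\mathcal M\times\R$ with $\la1,q\ra=1$. A perturbation $v=(v_q,v_I)$ has $\la1,v_q\ra=0$.

Let $e^{tL}$ be the semigroup that increases all ages by $t$ and multiplies $I$ by $e^{-t/\tau}$. For $\varphi\in\BL$ with $\varphi(0)=0$, define the linear operator
\[
B_\varphi x=\big(\la\varphi,q\ra\delta_0-\varphi q,\ K\la\varphi,q\ra\big),
\]
which describes firing at rate $\varphi(r)$. Put
\[
X_a(x)=B_{S(I+a,\cdot)}x,\qquad A_a(x)=\la S(I+a,\cdot),q\ra .
\]
A prime on these objects denotes $\partial_a$. Equation \eqref{model} becomes $\dot x=Lx+X_{p(t)}(x)$. By (H1), $X_a(x)$ is analytic in $(a,x)$. Mild solutions therefore exist locally, and at fixed times they depend analytically on initial data and parameters. For measure data the same is true in total variation, because once $I(t)$ is known, $q$ is given by a Duhamel series that converges in that norm.

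We use three elementary facts about solutions for which $q$ is a probability measure.
\begin{itemize}
\item[(a)] The mass that fires in a time interval of length $d$ is at most $1$. Hence $I$ is bounded on bounded intervals and solutions are global.
\item[(b)] Under a prescribed bounded input, a neuron of any age may stay silent for a time $d+1$ and then fire exactly once in the next unit of time. After time $d+2$ its age distribution therefore dominates a fixed multiple of Lebesgue measure on $[0,1]$. So measures of zero mass decay exponentially in total variation. This is Doeblin's argument, used for this model in \cite{CY}.
\item[(c)] On the rhythm a positive mass always has age above $d+1$, so the activity $A_o$ is positive. Each cohort survives with positive probability, so $q_o(t)$ has full support.
\end{itemize}

\section{The Phase Map}\label{secA}

\begin{proof}[Proof of Proposition \ref{phase}]
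Let $F_t$ be the unstimulated semiflow and fix a point of the rhythm. Split the perturbations into the eigenline of $DF_T$ for the eigenvalue $1$ and its spectral complement. By the implicit function theorem, the complementary component of the equation $F_T(x)=x$ defines an analytic curve $\Gamma$. This curve contains an arc of the rhythm, so locally it coincides with the rhythm.

Choose analytic coordinates $(\xi,y)$ in which $\Gamma=\{y=0\}$. In a suitable equivalent norm, and on a small complex neighborhood, the image $(\xi_1,y_1)=F_T(\xi,y)$ satisfies
\[
\|y_1\|\le\kappa\|y\|,\qquad|\xi_1-\xi|\le C\|y\|,\qquad\kappa<1 .
\]
So orbits of $F_T$ that start close to our point stay close to it, and the iterates converge uniformly to an analytic retraction $\pi$ onto $\Gamma$.

Next we show that time is an analytic coordinate on $\Gamma$, by the averaging device of \cite{BM}. For small $t\ge0$ let $g_t(\xi)$ be the restriction of $F_t$ to $\Gamma$. It is jointly continuous, and analytic in $\xi$ on a fixed complex neighborhood. For small $\eta>0$, the function $\Psi=\int_0^\eta g_u\,du$ is thus an analytic coordinate, and
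\[
\frac{d}{dt}\Psi(g_t\xi)=\frac d{dt}\int_t^{t+\eta}g_u(\xi)\,du=g_\eta(g_t\xi)-g_t\xi .
\]
The motion on $\Gamma$ solves an analytic differential equation, whose right side does not vanish since $\eta<T$. This proves the claim. Near the rhythm, $\Theta$ is the time coordinate of $\pi(x)$. It extends to the basin through $\Theta(F_tx)=\Theta(x)+t$.

Put $\lambda_t=d\Theta(x_o(t))$. The iPRC is $Z(t)=\lambda_tX_0'(x_o(t))$, which is analytic. The quantity $\lambda_tv(t)$ is constant along solutions of the linearized equation
\begin{equation}\label{lin}
\dot v=Lv+B_{S(I_o(t),\cdot)}v+v_IX_0'(x_o(t)).
\end{equation}
Let $v$ instead solve \eqref{lin} without its last term, with $v_q$ a measure of zero mass. Duhamel's formula gives $\frac d{dt}(\lambda_tv)=-Z(t)v_I$, and $v(t)\to0$ by (b). If $Z\equiv0$, then $\lambda_0v(0)=0$ for a dense set of $v(0)$. Thus $\lambda_0=0$, which contradicts $\Theta(x_o(t))=t$.
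\end{proof}

\noindent\textbf{Remark.} The adjoint solution $(Z_q,Z_{I_s})$ of \cite{DPG} is, up to the factor $2\pi/T$, an extension of $\lambda_t$ to perturbations of any mass, transported by \eqref{lin}. The pair $(q_o,0)$ solves \eqref{lin} with the source term $(0,-KA_o)$. Therefore $\frac d{dt}\la Z_q,q_o\ra=-KA_oZ_{I_s}$, and
\[
Z_q(t+T,r)=Z_q(t,r)-K\int_0^TZ_{I_s}A_o\,dt .
\]
So $Z_{I_s}$ is periodic, but $Z_q$ is periodic only up to an additive constant unless this integral vanishes. The periodicity of $Z_q$ stated in the arXiv version of \cite{DPG} should be read in this sense. We do not use the adjoint equation below.

\section{Stimulation Protocols}\label{secB}

From now on the two networks have the same phase response. In particular $Z=\tilde Z$. We first show that the data determine the response to a larger family of idealized stimuli.

A \emph{protocol} $w$ is a finite sequence of steps of two kinds.
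\begin{itemize}
\item An \emph{epoch} of gain $\mu\in\R$ follows $\dot x=Lx+\mu X_0(x)$ for a given duration. An epoch of gain $0$ is a \emph{silence}.
\item A \emph{pulse} of level $a$ and size $\eps\in\R$ applies the flow $e^{\eps X_a}$ and takes no time.
\end{itemize}
The order of the steps, their durations and their levels form the \emph{schedule}. The numbers $\mu-1$ and $\eps$ are the \emph{amplitudes}. We write $w_\theta$ for $w$ with all amplitudes multiplied by $\theta$, so that $w_0$ is the free evolution.

A protocol is a \emph{test} at $x$ if $w_\theta x$ is defined and lies in the basin for all $\theta\in[0,1]$. The function $O=\Theta\circ w$ is then analytic near $x$, and we also call it a test. By compactness, a test remains one if we prefix small pulses or a short silence, or append a protocol with small enough amplitudes.

\begin{lemma}\label{ideal}
If $w$ is a test at both $x_o(t_0)$ and $\tilde x_o(t_0)$, then $\Theta(wx_o(t_0))=\tilde\Theta(w\tilde x_o(t_0))$.
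\end{lemma}

\begin{proof}
On a bounded time interval starting at $t_0$ and longer than the schedule, consider
\begin{equation}\label{relaxed}
\dot x=Lx+X_0(x)+\sum_{j=1}^nu_j(t)\,(X_{a_j}-X_0)(x)
\end{equation}
with step functions $u_j$. Suppose first that $|a_j|<\delta$, $u_j\ge0$ and $\sum u_j\le1$. Then the solution is a limit of solutions of \eqref{model} whose stimulus switches rapidly between $0$ and the $a_j$, spending a fraction $u_j$ of the time at $a_j$. So the final phases of the two networks agree.

Fix $M>0$. By (H1), the fields $X_a$ with $a<M$ are uniformly bounded near the rhythm. By Gronwall's inequality there is $\eta>0$ such that both solutions of \eqref{relaxed} stay near their rhythms whenever $\sum\|u_j\|_{L^1}<\eta$ and all $a_j<M$. This $\eta$ does not depend on the partition defining the $u_j$. For a fixed partition, these parameters form a connected open set on which both final phases are analytic. The phases therefore agree on the whole set.

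Let $a_1\to-\infty$, so that $X_{a_1}\to0$ uniformly on bounded sets, and take $u_1=1-\mu-\sum_{j\ge2}u_j$. The equality then holds for $\dot x=Lx+\mu(t)X_0+\sum_{j\ge2}u_j(t)X_{a_j}$, when $\mu-1$ and the $u_j$ are small in $L^1$. Taking $u_j=\eps/\Delta$ on an inserted interval of length $\Delta\to0$ produces a pulse, since $e^{tL}$ is strongly continuous. This proves the lemma for $w_\theta$ with small $\theta$. Analyticity in $\theta$ gives it for $\theta=1$.
\end{proof}

Call a protocol \emph{physical} if all its gains and pulse sizes are nonnegative. Such a protocol preserves probability measures, and the argument for (a) still applies. Thus $w_\theta x$ is defined and analytic in $\theta$ on all of $[0,1]$, whether or not it lies in the basin. This gives our \emph{continuation principle}: an analytic identity between end states that holds for small $\theta>0$ also holds for $\theta=1$. The same applies to perturbations transported by $Dw_\theta$.

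Fix a time $t_*$ with $Z(t_*)\ne0$. A \emph{prepared pair} $(x,\tilde x)$ is obtained by applying to both rhythms the same physical protocol $w$, timed to end at $t_*$. If we use $w_\theta$ with $\theta>0$ small enough, we call the pair \emph{weakly prepared}. It then has the following properties.
\begin{itemize}
\item[(W1)] For every schedule and all small enough amplitudes, the corresponding tests satisfy $O(x)=\tilde O(\tilde x)$. This is Lemma \ref{ideal}.
\item[(W2)] The function $d\Theta\,X_0'$ is nonzero at $F_{nT}x$ for all $n\ge0$. This follows from the stability shown in Section \ref{secA}.
\item[(W3)] The measure $q$ has full support, by the argument for (c).
\end{itemize}
Properties (W2) and (W3) also hold for the second network.

Finally, a \emph{volley} is the limit of a pulse of level $0$ as its size tends to infinity.

\begin{lemma}\label{volley}
After a silence longer than $d$, a volley sends a state $(q,I)$, with $q$ a probability measure, to $(\delta_0,I+K)$. It sends a perturbation $(v_q,v_I)$, with $v_q$ a measure, to $(0,v_I)$. Both limits hold in total variation.
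\end{lemma}

\begin{proof}
Let $\nu$ be the part of $q$ that has not yet fired, and let $\nu_1$ be its variation. Neurons that have fired do not fire again during the pulse, so the current is $I+K(1-\la1,\nu\ra)$ and its variation is $v_I-K\la1,\nu_1\ra$. The current stays in a compact interval. By (H2) the firing rate is then at least some $c>0$ on the supports of $\nu$ and $\nu_1$. Hence $\|\nu\|\le e^{-c\eps}$ and
\[
\frac d{d\eps}\|\nu_1\|\le-c\|\nu_1\|+Ce^{-c\eps}(1+\|\nu_1\|),
\]
so both measures tend to $0$.
\end{proof}

\section{The Order of Two Pulses}\label{secC}

For functions of the level we write $(f\wedge g)(a,b)=f(a)g(b)-f(b)g(a)$. This vanishes exactly when $f$ and $g$ are linearly dependent. For a vector field $V$ we write $VO=dO\cdot V$.

Since the firing rates vanish at age $0$, we have $B_\varphi B_\psi=-B_{\varphi\psi}$, so these operators commute. Moreover $DX_b\cdot X_a=KA_aX_b'+B_{S(I+b,\cdot)}X_a$. For every test $O$ it follows that
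\begin{equation}\label{bracket}
X_aX_bO-X_bX_aO=K\big(A_a\,X_b'O-A_b\,X_a'O\big).
\end{equation}
Put $R_O(a)=X_aO(x)$. Both $R_O$ and the left side of \eqref{bracket} are derivatives of tests with respect to the sizes of prefixed pulses. By (W1) they take the same values in both networks at a weakly prepared pair. So, for tests with small amplitudes,
\begin{equation}\label{mismatch}
R_O=\tilde R_{\tilde O},\qquad D\wedge R_O'=0,\qquad\text{where }D(a):=KA_a(x)-\tilde K\tilde A_a(\tilde x).
\end{equation}

To conclude that $D=0$ we need tests to distinguish enough directions. Call a perturbation $v$ \emph{invisible} at $x$ if, for each schedule, $dO(x)v=0$ for all tests with small enough amplitudes. By analyticity in $\theta$ this then holds for all tests at $x$. Consequently, if $w$ is a test at $x$, then $Dw(x)v$ is invisible at $wx$. Call $S$ \emph{exponential} if $S(h,r)=e^{\beta h}s(r)$ with a constant $\beta$.

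\begin{lemma}\label{visible}
Suppose $S$ is not exponential, and let $x=(q,I)$ be weakly prepared. Let $\varphi$ be a finite linear combination of the functions $\partial_hS(I+a,\cdot)$. If $B_\varphi x$ is invisible at $x$, then $\varphi=0$.
\end{lemma}

\begin{proof}
Suppose that $\varphi\ne0$ and that $v=B_\varphi x$ is invisible.

\emph{Step 1: an identity without $\Theta$.} Let $u$ be invisible at a state $y$, and put $e(a)=dA_a(y)u$. Differentiate \eqref{bracket} in the direction $u$. The derivatives of $X_aX_bO$ and of $X_b'O=\partial_bX_bO$ vanish, by invisibility applied to tests with prefixed pulses. What remains is $e\wedge R_O'=0$, for every test $O$ at $y$. Equivalently,
\[
u_{ab}:=e(a)X_b'(y)-e(b)X_a'(y)
\]
is invisible at $y$. Repeating the argument with $u_{ab}$ gives $\big(dA(y)u_{ab}\big)\wedge R_\Theta'=0$. If $R'_\Theta\ne0$ at $y$, then both $e$ and $dA(y)u_{ab}$ are multiples of $R'_\Theta$, so
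\begin{equation}\label{key}
\big(dA(y)u_{ab}\big)\wedge e=0\qquad\text{for all }a,b .
\end{equation}
Let $w$ be a physical protocol whose duration is a multiple of $T$. By (W2), identity \eqref{key} holds at $(y,u)=(w_\theta x,Dw_\theta(x)v)$ for small $\theta$. By continuation it holds for $\theta=1$, and by continuity it also holds for protocols containing volleys.

\emph{Step 2: moving the perturbation into the current.} We can make the current component of the perturbation nonzero. It is already nonzero if $\la\varphi,q\ra\ne0$. Otherwise, a pulse of level $a$ and small size $\eps>0$ makes it equal to
\[
-\eps K\la S(I+a,\cdot)\varphi,q\ra+O(\eps^2).
\]
If this bracket vanished for all $a$, then differentiating in $a$ and taking linear combinations would give $\la\varphi^2,q\ra=0$, contrary to (W3).

Now apply a silence longer than $d$ and a volley. By Lemma \ref{volley}, all neurons have age $0$ and the perturbation is a nonzero multiple of $(0,1)$. We choose the length of this silence so that the whole protocol, including Step 3, lasts a multiple of $T$.

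\emph{Step 3: two cohorts.} Apply a silence of length $r_0>d$, a small pulse of positive size, and a silence of length $r_2\ge0$. Put $r_1=r_0+r_2$. If $\eta$ is the fraction fired by the pulse, then after rescaling the perturbation we have
\[
y=\big((1-\eta)\delta_{r_1}+\eta\delta_{r_2},\ I_y\big),\qquad u=\big(\eta_1(\delta_{r_2}-\delta_{r_1}),\ 1\big).
\]
As the pulse size tends to $0$, the ratio $\eta_1/\eta$ tends to $\xi=e^{r_2/\tau}\partial_hS/S$, evaluated at age $r_0$ and at the input of the pulse. By (H1) and (H2), $S(\cdot,r_0)$ is not constant, so we can choose the level of the pulse to make $\xi\ne0$.

Write $f_j(a)=S(I_y+a,r_j)$ and $V_j=(\delta_0-\delta_{r_j},K)$. Then
\begin{gather*}
e=(1-\eta)f_1'+\eta f_2'+\eta_1(f_2-f_1),\qquad dA(y)V_j=KA'-f_j,\\
u_{ab}=(1-\eta)(e\wedge f_1')(a,b)\,V_1+\eta\,(e\wedge f_2')(a,b)\,V_2 .
\end{gather*}
Divide \eqref{key} by $\eta$ and let $\eta\to0$. Since $e$ and $A'$ both tend to $f_1'$, we obtain an identity between functions of four levels:
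\begin{equation}\label{cohorts}
\big[(f_2'+\xi(f_2-f_1))\wedge f_1'\big]\otimes(f_1\wedge f_1')+(f_1'\wedge f_2')\otimes(f_2\wedge f_1')=0 .
\end{equation}

Take $r_2=0$, so that $f_2=0$. Then \eqref{cohorts} gives $f_1\wedge f_1'=0$. Hence $S(h,r)=e^{\beta(r)h}s(r)$ for all $r>d$, with $\beta(r)>0$ by (H1). Now take $r_2>d$. The first term of \eqref{cohorts} vanishes, and the second gives $f_1\wedge f_2=0$. Thus $\beta(r_1)=\beta(r_2)$ whenever $r_2>d$ and $r_1>r_2+d$. So $\beta$ is constant and $S$ is exponential, a contradiction.
\end{proof}

\begin{proposition}\label{dichotomy}
Either $D=0$ at every prepared pair, or $S$ and $\tilde S$ are both exponential with the same $\beta>0$.
\end{proposition}

\begin{proof}
Suppose that $D\ne0$ at some prepared pair. By analyticity in $\theta$, we also have $D\neq0$ at a weakly prepared pair. By \eqref{mismatch}, the vector $D(a)X_b'-D(b)X_a'$ is invisible at $x$. It equals $B_\varphi x$ with
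\[
\varphi=D(a)\,\partial_hS(I+b,\cdot)-D(b)\,\partial_hS(I+a,\cdot).
\]
If $S$ is not exponential, Lemma \ref{visible} gives $\varphi=0$ for all $a,b$. Fixing $a$ with $D(a)\ne0$ and integrating in $b$ from $-\infty$ shows that $S$ is a product $f(h)s(r)$. So $S$ is a product in either case. The same argument gives $\tilde S=\tilde f(h)\tilde s(r)$.

Take $O=\Theta$. By \eqref{mismatch} and (W2), the function $R_\Theta$ is a nonzero multiple of both $f(I+\cdot)$ and $\tilde f(\tilde I+\cdot)$. Hence $D$ is a nonzero multiple of $R_\Theta$, and $D\wedge R_\Theta'=0$ gives $R_\Theta'=\beta R_\Theta$. Both $f$ and $\tilde f$ are thus multiples of $e^{\beta h}$, and $\beta>0$ by (H1).
\end{proof}

\section{Exponential Escape Rates}\label{secD}

In this section both escape rates are exponential with the same $\beta$. Multiplying all currents and couplings by $\beta$, we may assume that $\beta=1$. Write $B=B_s$ and $X=X_0=X_0'=e^IBx$. For a state $x=(q,I)$ put
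\[
m(\sigma)=\la1-e^{-\sigma s},q\ra,\qquad n(\sigma)=\la s'e^{-\sigma s},q\ra,
\]
where $s'$ is the right derivative. Then
\[
e^{\sigma B}x=\big(e^{-\sigma s}q+m(\sigma)\delta_0,\ I+Km(\sigma)\big).
\]
A pulse is a reparametrization of this linear flow: $e^{\eps X}x=e^{\sigma B}x$ when
\[
\eps=\mathcal E(x,\sigma):=\int_0^\sigma e^{-I-Km(\rho)}\,d\rho .
\]
We regard $\sigma$ and $m$ as functions of $\eps$, and define one more,
\begin{equation}\label{c}
c=\frac{\eps\,(I+Km(\sigma))}{\tau}+K\int_0^\sigma(\sigma-\rho)\,n(\rho)\,e^{-I-Km(\rho)}\,d\rho .
\end{equation}
When $q$ is a probability measure, all three are analytic in $\eps$ on a neighborhood of $[0,\infty)$.

\begin{lemma}\label{dependent}
At every prepared pair, the five functions $c-\tilde c$, $\sigma$, $m$, $\tilde\sigma$, $\tilde m$ of $\eps\ge0$ are linearly dependent. The same holds if the preparation contains volleys.
\end{lemma}

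\begin{proof}
Start with a weakly prepared pair. Apply a pulse of small size $\eps$, a silence of small length $\Delta<\min(d,\tilde d)$, and a pulse of size $-\eps$, both pulses having level $0$. Let $x_\Delta$ be the resulting state, and put $y_\Delta=e^{-\sigma B}e^{\Delta L}e^{\sigma B}x$. Then
\[
x_\Delta=e^{-\eps X}e^{\sigma B}y_\Delta=e^{(\mathcal E(y_\Delta,\sigma)-\eps)X}y_\Delta .
\]

Let $g_\Delta=s(\cdot+\Delta)-s$, which is uniformly $O(\Delta)$, and let $\mathsf T_\Delta$ denote translation by $\Delta$. Neurons fired by the first pulse are still refractory at the second. The formula for $e^{\sigma B}$ therefore gives
\begin{gather*}
y_\Delta=e^{\Delta L}x+m\,u_\Delta+\sigma\,v_\Delta+O(\Delta^2),\\
u_\Delta=\big(\delta_\Delta-\delta_0,\ K(e^{-\Delta/\tau}-1)\big),\qquad
v_\Delta=\big(\mathsf T_\Delta(g_\Delta q)-\la g_\Delta,q\ra\delta_0,\ -K\la g_\Delta,q\ra\big).
\end{gather*}
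The vectors $u_\Delta$ and $v_\Delta$ have zero mass, have norm $O(\Delta)$, and do not depend on $\eps$.

The current of the state $e^{\rho B}y_\Delta$ is
\[
e^{-\Delta/\tau}\big(I+Km(\sigma)\big)+K\big\la e^{-\sigma s}\big(1-e^{(\sigma-\rho)s(\cdot+\Delta)}\big),q\big\ra .
\]
At $\Delta=0$ it equals $I+Km(\rho)$, and its right derivative there is $-(I+Km(\sigma))/\tau-K(\sigma-\rho)n(\rho)$. By dominated convergence, $\mathcal E(y_\Delta,\sigma)-\eps=\Delta c+o(\Delta)$. With $\gamma=X\Theta(x)$, we conclude that
\[
\Theta(x_\Delta)-\Theta(e^{\Delta L}x)=m\,d\Theta(x)u_\Delta+\sigma\,d\Theta(x)v_\Delta+\Delta\gamma c+o(\Delta).
\]

By (W1), the left side and $\gamma$ are the same in both networks, and $\gamma\ne0$ by (W2). Divide by $\Delta$, and let $\Delta\to0$ along a sequence on which the four bounded coefficients of $m,\sigma,\tilde m,\tilde\sigma$ converge. This shows that $c-\tilde c$ is a linear combination of $\sigma,m,\tilde\sigma,\tilde m$ for small $\eps$. By analyticity the relation holds for all $\eps\ge0$.

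Linear dependence means that the $5\times5$ determinant of the five functions vanishes at every choice of points $\eps_1,\dots,\eps_5\ge0$. This determinant does not involve $\Theta$. It depends analytically on the two states in total variation, so the continuation principle and Lemma \ref{volley} complete the proof.
\end{proof}

\begin{lemma}\label{independent}
Let $x=(\delta_r,I)$ and $\tilde x=(\delta_r,\tilde I)$ with $r>\max(d,\tilde d)$. Put $k=s(r)e^{I+K}$ and $\tilde k=\tilde s(r)e^{\tilde I+\tilde K}$. If $k\ne\tilde k$, then the five functions are linearly independent.
\end{lemma}

\begin{proof}
The function $z=K(1-m)=Ke^{-\sigma s(r)}$ solves $dz/d\eps=-kze^{-z}$ with $z(0)=K$. Let
\[
g(z)=\int_0^z\frac{e^u-1}{u}\,du=z+\frac{z^2}4+\frac{z^3}{18}+\cdots .
\]
Integrating the equation gives
\[
ze^{g(z)}=\zeta:=Ke^{g(K)}e^{-k\eps},\qquad s(r)\,\sigma=k\eps-g(K)+g(z).
\]
For large $\eps$, inverting the first relation gives the convergent series
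\[
z=\zeta-\zeta^2+\cdots,\qquad g(z)-z=\tfrac14\zeta^2-\tfrac49\zeta^3+\cdots .
\]
So the expansion of any nontrivial combination of $\sigma$ and $m$ contains either $e^{-k\eps}$, or both $e^{-2k\eps}$ and $e^{-3k\eps}$.

In \eqref{c}, the factor $n(\rho)e^{-I-Km(\rho)}$ is a power series in $e^{-\rho s(r)}$ without constant term. The integral is therefore an affine function of $\sigma$ plus a power series in $z$. Hence
\[
c=-\eps z/\tau+(\text{affine function of }\eps)+(\text{power series in }\zeta).
\]

By symmetry we may suppose that $k<\tilde k$. The exponents in the expansions of $\tilde c,\tilde\sigma,\tilde m$ are all multiples of $\tilde k$. Consider a linear relation among the five functions. The term $\eps e^{-k\eps}$ occurs only in $c$, so the coefficient of $c-\tilde c$ is zero. Next, $k$ is not a multiple of $\tilde k$, and so $2k$ and $3k$ cannot both be. The coefficients of $\sigma$ and $m$ are therefore zero. Finally, $\tilde\sigma$ is unbounded while $\tilde m$ is bounded and nonzero, so the last two coefficients vanish as well.
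\end{proof}

\section{Recovery of the Network}\label{secE}

\begin{proof}[Proof of Theorem \ref{main}]
Take $\ell_0,\ell,r>\max(d,\tilde d)$ and put $u=\ell_0+\ell+r$. Prepare both networks by a silence $\ell_0$, a volley, a silence $\ell$, a volley, and a silence $r$. By Lemma \ref{volley} the resulting states are $(\delta_r,I)$ and $(\delta_r,\tilde I)$, where
\begin{equation}\label{current}
I=Ke^{-r/\tau}+Ke^{-(r+\ell)/\tau}+e^{-u/\tau}I_o(t_*-u),
\end{equation}
and $\tilde I$ is given by the same formula with tildes. We claim that
\begin{equation}\label{final}
S(I+a,r)=C\,\tilde S(\tilde I+a,r)\qquad\text{for all }a,
\end{equation}
where $C$ does not depend on $\ell_0,\ell,r$ and equals $1$ if $K=\tilde K$. In the first case of Proposition \ref{dichotomy}, this is the identity $D=0$, with $C=\tilde K/K$. In the second case, Lemmas \ref{dependent} and \ref{independent} give $k=\tilde k$, which is \eqref{final} with $C=e^{\beta(\tilde K-K)}$ in the original units.

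Fix $r$. If $I-\tilde I$ took two different values as $\ell_0$ and $\ell$ vary, then \eqref{final} would make $S(\cdot,r)$ periodic. This is impossible, since it is positive and tends to $0$ at $-\infty$. So $I-\tilde I$ is independent of $\ell_0$ and $\ell$. Let $\ell_0\to\infty$ in \eqref{current}, and subtract the further limit $\ell\to\infty$. This gives
\[
Ke^{-(r+\ell)/\tau}=\tilde Ke^{-(r+\ell)/\tilde\tau}\qquad\text{for all large }\ell .
\]
Hence $\tau=\tilde\tau$, $K=\tilde K$ and $C=1$, and the constant $I-\tilde I$ is zero.

Now \eqref{final} shows that $S=\tilde S$ for $r>\max(d,\tilde d)$. By continuity and (H2), $d=\tilde d$, so $S=\tilde S$ everywhere. Formula \eqref{current} gives $I_o(t_*-u)=\tilde I_o(t_*-u)$ for all large $u$, so $I_o=\tilde I_o$ by periodicity. Then $q_o=\tilde q_o$ by (b).

It remains to count the steps when both escape rates are known to be exponential with the same $\beta$. Section \ref{secC} is then not needed. A constant stimulus $p$ is exactly an epoch of gain $e^{\beta p}$. So Lemma \ref{ideal} follows, for pulses of level $0$, from analyticity in the gains and from shrinking epochs to pulses. No rapid switching is needed, and each step of a protocol costs one step of the stimulus. We have used five steps for the preparation and three in Lemma \ref{dependent}, eight in all.
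\end{proof}

\section{The Excitatory-Inhibitory Network}

\begin{proof}[Proof of Theorem \ref{EI}]
Each epoch now has one gain per population, and a silence sets both gains to zero. Each pulse is addressed to one population. Sections \ref{secA} and \ref{secB} hold with the same proofs. The argument using (b) shows that at least one of the two iPRCs is not identically zero. Call that population $j$ and the other one $k$.

Apply Sections \ref{secC}--\ref{secE} with $(q,I,K)=(q_j,I_j,J_{jj}/\tau)$, addressing to population $j$ all the pulses that are written out there. The vectors $B_\varphi x$, $V_1$, $V_2$, $u_\Delta$ and $v_\Delta$ acquire an $I_k$ component, equal to $J_{kj}/J_{jj}$ times their $I_j$ component. This changes none of the computations. Indeed, the firing rate of population $j$ depends only on $(q_j,I_j)$, and this pair evolves autonomously during silences and pulses to $j$. We obtain $\tau=\tilde\tau$, $J_{jj}=\tilde J_{jj}$ and $S_j=\tilde S_j$.

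The preparation in Section \ref{secE} may be preceded by any physical protocol acting on both populations. In \eqref{current}, $I_o(t_*-u)$ is then replaced by the value of $I_j$ at the end of that protocol. Any protocol can be moved earlier by a multiple of $T$, so we conclude that
\[
I_j=\tilde I_j\quad\text{after every physical protocol.}
\]

Now choose $n\in\{e,i\}$. Starting from the rhythm at time $t_0$, apply a silence $\ell_0$, a volley in population $n$, a silence $\ell$, a volley in population $k$, and a silence $r$. Take all three lengths larger than all the refractory periods. Comparing the jumps of $I_j$ and $\tilde I_j$ at the second volley gives $J_{jk}=\tilde J_{jk}$. Then address to $k$ a pulse of level $a$, and differentiate $I_j=\tilde I_j$ with respect to its size at $0$. Since $J_{jk}\ne0$, we get
\[
S_k(I_k+a,r)=\tilde S_k(\tilde I_k+a,r)\qquad\text{for all }a,
\]
where
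\[
I_k=\frac{J_{kk}}\tau e^{-r/\tau}+\frac{J_{kn}}\tau e^{-(r+\ell)/\tau}+e^{-(r+\ell+\ell_0)/\tau}I_{k,o}(t_0).
\]
As in Section \ref{secE}, $I_k-\tilde I_k$ cannot depend on $\ell_0$ or $\ell$. This gives $J_{kn}=\tilde J_{kn}$ for both choices of $n$, and $I_{k,o}=\tilde I_{k,o}$. Hence $I_k=\tilde I_k$, and $S_k=\tilde S_k$ follows as before. The two periodic age distributions agree by (b).
\end{proof}

\end{document}
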